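# Exact constants for random rates in the anisotropic white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffmann and Lepski determined the order of the best data-driven accuracy for estimating a function from an anisotropic Sobolev body when some of its variables may be irrelevant. We determine its exact asymptotic value. For levels tending to zero, it is the value of Pinsker's extremal problem under one additional Kullback–Leibler constraint. One procedure attains it for all sets of significant variables and all small levels at once, and the dimension may grow as $o(\varepsilon^{-2})$. This follows from a nonasymptotic theorem for an arbitrary ellipsoid and exponentially many submodels. In fixed dimension we also find the exact constant at every fixed level, and the exact optimal radius of honest confidence balls.

*Key words and phrases.* Random normalizing factors, exact constants, honest confidence balls, significant variables.

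## 1. Introduction

An adaptive estimator is more accurate when the unknown function is simple, but it does not tell the user how accurate it is. How much of the gain can be certified from the data is a separate question. We study it when "simple" means depending on few variables.

Suppose that we observe $f_k+\varepsilon\xi_k$, $k\in\mathbf N^d=\{0,1,\dots\}^d$. The $\xi_k$ are independent $\mathcal N(0,1)$, and the $f_k$ are the coefficients of a function in a tensor product basis. Assume that $f$ lies in the anisotropic Sobolev body

$$\sum_kA_kf_k^2\le L^2,\qquad A_k=1+\sum_{l=1}^dk_l^{2\beta_l}.\tag{1}$$

A *direction* is a nonempty proper subset $\mathbf i$ of $\{1,\dots,d\}$. The function depends only on the variables in $\mathbf i$ if its coefficients vanish outside $I(\mathbf i)=\{k:k_l=0\text{ for }l\notin\mathbf i\}$. Put $1/\beta=\sum_l1/\beta_l$ and $1/\beta(\mathbf i)=\sum_{l\in\mathbf i}1/\beta_l$.

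Following Lepski [13], Hoffmann and Lepski [7] divide the loss by a statistic $\rho$, called a *random normalizing factor* (RNF). The risk $E\{\rho^{-p}\|\hat f-f\|^p\}$ must stay bounded over (1). Subject to this, $\rho$ should be as small as possible, with probability $1-\alpha$, when $f$ depends only on $\mathbf i$. For fixed $d$ and $\varepsilon^a\le\alpha\le1/20$, Theorems 1 and 2 of [7] show that the best order of $\rho$ is

$$\max\Big\{\big(\varepsilon^4\ln(1/\alpha)\big)^{\beta/(4\beta+1)},\ \varepsilon^{2\beta(\mathbf i)/(2\beta(\mathbf i)+1)}\Big\}.\tag{2}$$

The same maximum of a testing rate and an estimation rate governs honest confidence balls in many other settings. See Juditsky and Lambert-Lacroix [11], Baraud [2], Cai and Low [5], Robins and van der Vaart [17] and Bull and Nickl [4]. These papers identify the radius up to constant factors. Nickl and Szabó [15] obtain exact coverage under self-similarity, but do not seek the best constant in the radius.

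Exact constants are known for each term of (2) in isolation. They are due to Pinsker [16] for estimation and Ermakov [6] for testing; see also [9, 10], and [8] for anisotropic classes. For the order of the testing radius at very small error probabilities, see Kim [12]. To our knowledge, the exact constant for the combined problem was not known.

The goal of this paper is to find it. We fix the scale of $\rho$ by requiring the risk to be at most $1+o(1)$. Put $h(t)=\frac12\{t-\ln(1+t)\}$ and

$$V_{\mathbf i}(\kappa)=\sup\Big\{\sum_k\frac{t_k}{1+t_k}:\ t_k\ge0,\ \ \varepsilon^2\sum_kA_kt_k\le L^2,\ \sum_{k\notin I(\mathbf i)}h(t_k)\le\kappa\Big\}.\tag{3}$$

We prove the following.

(i) If $\alpha\to0$, at any speed, the exact form of (2) is $\varepsilon V_{\mathbf i}(\ln(1/\alpha))^{1/2}$. One procedure attains it for all directions and all levels below a prescribed $\bar\alpha_\varepsilon\to0$. Its RNF never exceeds Pinsker's bound for the whole body.

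(ii) This remains true for $d=o(\varepsilon^{-2})$, so the $2^d-2$ directions cost nothing to first order. The underlying theorem is nonasymptotic and holds for every ellipsoid. Both finite-sample bounds and growing families were asked for in the discussion of [7].

(iii) In fixed dimension, (3) can be evaluated. Let $\bar V$ be its value without the last constraint. If $\beta<1$, a first-order gain over Pinsker's bound is possible exactly when $\ln(1/\alpha)/\bar V$ has a limit below $\beta(1+\beta)/\{2(1-\beta)\}$. If $\beta\ge1$, a gain is possible for every finite limit.

(iv) In fixed dimension and for any fixed $\alpha\in(0,1)$, the exact constant is given by a one-dimensional maximization and depends on $p$. It is again attained for all directions at once, as is the exact optimal radius of honest confidence balls.

Several ingredients are borrowed. The Gaussian priors and linear filters are Pinsker's, and the weighted chi-square tests are Ermakov's. Radii based on unbiased risk estimation go back to Li [14] and Beran and Dümbgen [3]. You, Yi and Cao [18] obtain sharp radii in a different problem, that of combining biased studies. They also maximize a concave loss over a large-deviation region and use its supporting hyperplane.

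Section 2 treats a general ellipsoid and Section 3 the body (1). The theorems are proved in Section 4, and the auxiliary propositions in the Appendix.

## 2. Random normalizing factors on an ellipsoid

### 2.1. Formal definitions

From now on we divide the observations by $\varepsilon$. Normalizing factors must therefore be multiplied by $\varepsilon$ to return to the original units. We observe $Y_k=\theta_k+\xi_k$, with $k$ in a countable set. Operations on sequences are coordinatewise, and $\langle x,y\rangle=\sum_kx_ky_k$. Let

$$\Sigma=\{\theta:\langle a,\theta^2\rangle\le1\},\qquad\Sigma_j=\{\theta\in\Sigma:\langle b^{(j)},\theta^2\rangle\le1\},\quad j=1,\dots,N.$$

Here $a_k>0$, the sets $\{k:a_k\le x\}$ are finite, $b_k^{(j)}\in[0,\infty]$, and $0\cdot\infty=0$. Coordinate sections of $\Sigma$ and smoother ellipsoids inside $\Sigma$ are both of this form. Put $\Sigma_0=\{0\}$.

A *procedure* consists of an estimator $\tilde\theta$ and a statistic $\rho>0$. Fix $p>0$. As in [7], its *risk* and its *characteristic* are

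$$R(\tilde\theta,\rho)=\sup_{\theta\in\Sigma}E_\theta\frac{\|\tilde\theta-\theta\|^p}{\rho^p},\qquad x(\rho,j,\alpha)=\min\Big\{x\le\infty:\sup_{\theta\in\Sigma_j}P_\theta(\rho>x)\le\alpha\Big\}.$$

In [7], $\rho$ must also be at most the minimax rate on $\Sigma$. Our RNFs satisfy this requirement with Pinsker's constant, and our lower bounds do not use it.

Write $F(t)=\sum_kt_k/(1+t_k)$. Since $h'(g)=g/\{2(1+g)\}$, we have

$$\frac{g^2}{4(1+g)}\le h(g)\le\min\Big(\frac{g^2}4,\frac g2\Big),\qquad g\ge0.\tag{4}$$

Let $K_j(\kappa)$ be the set of sequences $t=g+\eta^2$, with $g\ge0$, such that

$$\sum_kh(g_k)+\tfrac12\|\eta-\vartheta\|^2\le\kappa\quad\text{for some }\vartheta\in\Sigma_j.\tag{5}$$

The left side is the Kullback–Leibler divergence of $\bigotimes_k\mathcal N(\eta_k,1+g_k)$ from $P_\vartheta$. Define

$$V_j(\kappa)=\sup\{F(t):t\in K_j(\kappa),\ \langle a,t\rangle\le1\},\qquad\bar V=\sup\{F(t):t\ge0,\ \langle a,t\rangle\le1\}.\tag{6}$$

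In (5) one may take $\eta,\vartheta\ge0$. The left side is then jointly convex in $(g,\eta^2,\vartheta^2)$, and the constraints defining $\Sigma_j$ are linear in $\vartheta^2$. Hence $K_j(\kappa)$ is convex, and $V_j$ is concave and nondecreasing. In particular,

$$V_0\le V_j\le\bar V,\qquad V_j(s\kappa)\le sV_j(\kappa)\quad\text{for }s\ge1.\tag{7}$$

Also, $K_j(\kappa)$ is stable under setting coordinates to zero.

### 2.2. Construction of the RNF

A *pair* $(\lambda,\mu)$ consists of a finitely supported sequence $\lambda$ with values in $[0,1]$ and a number $\mu>0$. With it we associate

$$w=\big((1-\lambda)^2-\mu a\big)_+,\qquad U=\|\lambda\|^2+\mu+\langle w,Y^2-1\rangle.$$

The sequence $w$ is finitely supported. On $\Sigma$, the squared bias of $\lambda Y$ is at most $\mu+\langle w,\theta^2\rangle$. Thus $U$ is an unbiased estimator of an upper bound for the quadratic risk of $\lambda Y$.

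*Pinsker's pair* is $\bar\lambda=(1-\sqrt{\bar\mu a})_+$, where $\bar\mu$ is chosen so that $\bar t=((\bar\mu a)^{-1/2}-1)_+$ satisfies $\langle a,\bar t\rangle=1$. We have

$$\max_{t\ge0}\Big\{\frac t{1+t}-yt\Big\}=(1-\sqrt y)_+^2,\tag{8}$$

attained at $t=(y^{-1/2}-1)_+$. It follows that $\bar V=F(\bar t)=\|\bar\lambda\|^2+\bar\mu$. For this pair, $w=0$ and $U=\bar V$.

**Proposition 1.** *For $0\le j\le N$, $\kappa>0$ and $s>0$, there is a pair with $\mu\ge s$ and*

$$\|\lambda\|^2+\mu+\sup_{t\in K_j(\kappa)}\langle w,t\rangle\le V_j(\kappa)+s.\tag{9}$$

*This pair satisfies $P_\theta\{U>V_j(\kappa)+s\}\le e^{-\kappa}$ for all $\theta\in\Sigma_j$.*

The pair is obtained from a finite-dimensional convex program; see Section A.1.

Fix $\kappa_0\ge1$ and put

$$m=V_0(\kappa_0),\qquad\delta=\Big(\frac1{\sqrt{\kappa_0}}+\frac1{\sqrt m}+\frac{\ln N}m\Big)^{1/2}.$$

For each $1\le j\le N$ and each integer $n\in[\kappa_0,\bar V/\delta+1]$, take a pair given by Proposition 1 with $\kappa=n$ and $s=\delta V_j(n)$. Let $\mathcal C$ consist of these pairs and Pinsker's pair. Let $(\hat\lambda,\hat\mu)$ minimize $U$ over $\mathcal C$, and set

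$$\theta^*=\hat\lambda Y,\qquad(\rho^*)^2=\max\Big\{m,\ \min_{\mathcal C}U\Big\}.\tag{10}$$

### 2.3. Main result for an ellipsoid

Write $|Z|_q=(E|Z|^q)^{1/q}$. In this section and Section 4.1, $C$ is universal, and $C_p$, $C_q$ depend only on their subscripts.

**Theorem 1.** *Assume $\delta\le1/20$.*

(a) *The procedure (10) satisfies $(\rho^*)^2\le\bar V$. For all $\theta\in\Sigma$ and $q\ge2$,*

$$\Big|\Big(\frac{\|\theta^*-\theta\|^2}{(\rho^*)^2}-1\Big)_+\Big|_q\le C_q\delta,\tag{11}$$

*so that $R(\theta^*,\rho^*)\le1+C_p\delta$. For all $1\le j\le N$ and all $\kappa\ge\kappa_0$,*

$$x(\rho^*,j,e^{-\kappa})^2\le(1+3\delta)V_j(\kappa).\tag{12}$$

(b) *Let $(\tilde\theta,\rho)$ be any procedure, $1\le j\le N$, $\kappa\ge\kappa_0$ and $x=x(\rho,j,e^{-\kappa})$. Then*

$$\sup_{\theta\in\Sigma}P_\theta\big\{\rho\le x,\ \|\tilde\theta-\theta\|^2\ge(1-7\delta)V_j(\kappa)\big\}\ge1-C\delta.\tag{13}$$

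*In particular, $x^pR(\tilde\theta,\rho)\ge(1-C_p\delta)V_j(\kappa)^{p/2}$.*

**Remark 1.** No regularity of $a$ or $b^{(j)}$ is assumed. The bounds match as soon as $\kappa_0\to\infty$ and $\ln(2N)=o(m)$. The lower bound applies to procedures tuned to one $j$, one $\kappa$ and one $p$, whereas (10) depends on none of the three.

### 2.4. Links to confidence sets

By (11), the ball with centre $\theta^*$ and squared radius $(1+\sqrt\delta)(\rho^*)^2$ has coverage at least $1-C_q\delta^{q/2}$ on $\Sigma$. Conversely, suppose that the radius $\rho$ of a ball satisfies $x(\rho,j,e^{-\kappa})^2<(1-7\delta)V_j(\kappa)$. Then its worst-case coverage is at most $C\delta$, by (13). So when $\delta\to0$, $V_j(\kappa)$ is also the exact optimal squared radius, for every fixed coverage probability in $(0,1)$.

## 3. The anisotropic white noise model

Take $a_k=\varepsilon^2A_k/L^2$ and $d\ge2$. Let $J(\mathbf i)=\mathbf N^d\setminus I(\mathbf i)$, and let $\Sigma_{\mathbf i}$ consist of the $\theta\in\Sigma$ that vanish on $J(\mathbf i)$.

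For these sets, (6) reduces to (3). Indeed, $h'\le1/2$, so the left side of (5) is at least $\sum_{J(\mathbf i)}h(t_k)$. Conversely, given $t$ feasible in (3), take $\eta=\vartheta=\sqrt t\,1_{I(\mathbf i)}$ and $g=t1_{J(\mathbf i)}$.

### 3.1. Vanishing levels

**Theorem 2.** *Fix $L$. Let $d$ and $\beta_1,\dots,\beta_d$ depend on $\varepsilon$, with $d=o(\varepsilon^{-2})$ and $\min_l\beta_l=O(1)$. Let $\bar\alpha_\varepsilon\to0$, and apply (10) to the family of all directions with $\kappa_0=\ln(1/\bar\alpha_\varepsilon)$. Then $(\rho^*)^2\le\bar V$, $R(\theta^*,\rho^*)\le1+o(1)$ for every $p$, and*

$$x(\rho^*,\mathbf i,\alpha)^2=(1+o(1))\,V_{\mathbf i}\big(\ln(1/\alpha)\big).$$

*Every procedure with risk at most $1+o(1)$ satisfies*

$$x(\rho,\mathbf i,\alpha)^2\ge(1-o(1))\,V_{\mathbf i}\big(\ln(1/\alpha)\big).$$

*Both statements are uniform over all directions $\mathbf i$ and all $\alpha\in(0,\bar\alpha_\varepsilon]$.*

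### 3.2. Evaluation of the constants

In the rest of Section 3, $d$, $\beta_1,\dots,\beta_d$ and $L$ are fixed. Then $\bar V\asymp\varepsilon^{-2/(2\beta+1)}$. Put

$$r=\frac1{2\beta},\qquad v=\frac{\prod_l\Gamma(1+1/(2\beta_l))}{\Gamma(1+r)},$$

and define $r_{\mathbf i}$, $v_{\mathbf i}$ in the same way from the variables in $\mathbf i$. Set

$$\omega_{\mathbf i}=\frac{v_{\mathbf i}}{(1+r_{\mathbf i})(1+2r_{\mathbf i})},\qquad\omega=\Big(\frac{4v}{(1+r)(2+r)}\Big)^{1/2},$$

$$W_{\mathbf i}(u)=\min_{T>0}\Big\{\frac{L^2}{\varepsilon^2T}+\omega_{\mathbf i}T^{r_{\mathbf i}}+u\,\omega T^{r/2}\Big\},\qquad u\ge0.\tag{14}$$

The minimizer $T$ is unique, by strict convexity in $\ln T$. With it we associate

$$\mu=\frac{L^2}{\varepsilon^2T},\quad\sigma=\omega T^{r/2},\quad y=\mu a=\frac AT,\quad\lambda=(1-\sqrt y)_+1_{I(\mathbf i)},\quad c=(1-y)_+.\tag{15}$$

For $\nu\ge0$ and $0<y\le1$, let $\tau_\nu(y)$ be the root in $[0,1)$ of $(1-\tau)^2-\nu\tau=y$, and let $t_\nu=\tau_\nu/(1-\tau_\nu)$. Both functions are set to zero for $y>1$. Let $f_1(\nu)$, $f_2(\nu)$, $f_3(\nu)$ be the integrals of $\tau_\nu$, $yt_\nu$, $h(t_\nu)$ against $ry^{r-1}dy$ on $(0,1)$. Put

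$$n(\nu)=\frac1{f_1(0)}\Big(\frac{f_2(0)}{f_2(\nu)}\Big)^{r/(1+r)},\qquad s_*=\begin{cases}\dfrac{\beta(1+\beta)}{2(1-\beta)},&\beta<1,\\[1ex]\infty,&\beta\ge1.\end{cases}$$

**Proposition 2.** *Let $\kappa=\kappa_\varepsilon\ge0$ and $\kappa/\bar V\to s\in[0,\infty]$.*

(a) *If $s=0$, then $V_{\mathbf i}(\kappa)\sim W_{\mathbf i}(\sqrt{2\kappa})=o(\bar V)$.*

(b) *If $0<s<s_*$, then $s=n(\nu)f_3(\nu)$ for some $\nu>0$, and $V_{\mathbf i}(\kappa)/\bar V\to n(\nu)f_1(\nu)<1$.*

(c) *If $s\ge s_*$, then $V_{\mathbf i}(\kappa)/\bar V\to1$.*

**Remark 2.** Let $\alpha\to0$ within the range of [7], and put $u=\sqrt{2\ln(1/\alpha)}$. If $\beta(\mathbf i)<2\beta$, the optimal squared RNF is asymptotic to $\varepsilon^2W_{\mathbf i}(0)$, which is Pinsker's risk on the submodel. If $\beta(\mathbf i)=2\beta$, it is asymptotic to

$$(4\beta+1)\,L^{2/(4\beta+1)}\Big(\frac{(\omega_{\mathbf i}+u\omega)\,\varepsilon^2}{4\beta}\Big)^{4\beta/(4\beta+1)}.$$

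If $\beta(\mathbf i)>2\beta$, the same formula holds without $\omega_{\mathbf i}$, and its constant is Ermakov's.

### 3.3. Fixed levels

#### 3.3.1. Construction

Let $\alpha_\varepsilon\to\alpha\in(0,1)$. Write $z=z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Define $X_{\mathbf i}$ by

$$X_{\mathbf i}^p=\max_{u\ge0}\ W_{\mathbf i}(u)^{p/2}\,\Phi(z-u).\tag{16}$$

Let $u_{\mathbf i}$ be a maximizer. It is bounded as $\varepsilon\to0$, because $W_{\mathbf i}(u)\le uW_{\mathbf i}(1)$ for $u\ge1$. Denote the quantities (15) at $u=u_{\mathbf i}$ by $\sigma_{\mathbf i}$, $\lambda^{\mathbf i}$, $c^{\mathbf i}$, and so on.

Let $J_*$ be the set of indices with no zero coordinate. It is contained in every $J(\mathbf i)$. Put

$$S_{\mathbf i}=\sum_{k\in J_*}c_k^{\mathbf i}(Y_k^2-1),\qquad S'_{\mathbf i}=\sum_{k\in J(\mathbf i)\setminus J_*}c_k^{\mathbf i}(Y_k^2-1).$$

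Take a small $\zeta>0$. Among the directions with $S'_{\mathbf i}\le\zeta\sigma_{\mathbf i}$, let $\hat{\mathbf i}$ have the smallest $X_{\mathbf i}$, breaking ties in a fixed order. On $\{\hat{\mathbf i}=\mathbf i\}$ set

$$(\theta^\circ,\rho^\circ)=\begin{cases}(\lambda^{\mathbf i}Y,\ X_{\mathbf i}),&S_{\mathbf i}/\sigma_{\mathbf i}\le z+\zeta,\\(\lambda^{\mathbf i}Y,\ \bar V^{1/2}),&z+\zeta<S_{\mathbf i}/\sigma_{\mathbf i}\le1/\zeta,\\(\bar\lambda Y,\ \bar V^{1/2}),&S_{\mathbf i}/\sigma_{\mathbf i}>1/\zeta.\end{cases}\tag{17}$$

If no direction qualifies, use the third line. The selected direction is independent of all the $S_{\mathbf i}$, and only one of these statistics is used. This prevents the errors of the different tests from adding up.

#### 3.3.2. Main result for a fixed level

**Theorem 3.** *Let $\alpha_\varepsilon\to\alpha\in(0,1)$.*

(a) *If $\zeta\to0$ slowly enough, then $R(\theta^\circ,\rho^\circ)\le1+o(1)$. Moreover, for small $\varepsilon$, $(\rho^\circ)^2\le\bar V$ and $x(\rho^\circ,\mathbf i,\alpha_\varepsilon)\le X_{\mathbf i}$ for all directions. Conversely, for every procedure and every direction,*

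$$x(\rho,\mathbf i,\alpha_\varepsilon)^p\,R(\tilde\theta,\rho)\ge(1-o(1))X_{\mathbf i}^p.$$

(b) *Let $0<\gamma<1-\alpha$. The radius $\rho$ of any ball with coverage at least $1-\gamma-o(1)$, uniformly on $\Sigma$, satisfies*

$$x(\rho,\mathbf i,\alpha_\varepsilon)^2\ge(1-o(1))\,W_{\mathbf i}(z_\alpha+z_\gamma).$$

*One such ball attains asymptotic equality for all directions.*

**Remark 3.** In fixed dimension, Theorems 2 and 3 cover, along subsequences, every sequence of levels bounded away from 1. We do not treat a fixed level together with a growing dimension.

## 4. Proofs

### 4.1. Proof of Theorem 1

We need three lemmas.

**Lemma 1.** *If $\bar V\ge1$, then $\bar V\le4V_0(1)^2$. If $0<\delta\le1$, then $\bar V\le(1+\delta)V_0(\bar V/\delta)$.*

*Proof.* First take $g=\bar V^{-1/2}\,\bar t/(1+\bar t)$. Then $g\le\min(\bar t,1)$, and (4) gives $\sum h(g_k)\le1/4$. Also $F(g)\ge\bar V^{1/2}/2$, which proves the first claim.

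Next take $g=\min(\bar t,1/\delta)$. Then $F(g)\ge\bar V/(1+\delta)$, and $\sum h(g_k)\le\frac12(1+1/\delta)F(g)\le\bar V/\delta$. $\square$

**Lemma 2.** *Let $Z=\langle x,\xi^2-1\rangle+2\langle y,\xi\rangle$, with $x,y$ finitely supported. Then $|Z|_q\le C_q(\|x\|+\|y\|)$. If $\max|x_k|\le1$ and $\|x\|^2+\|y\|^2\le4D$, then for $0<\delta\le1$ and $s\ge0$,*

$$P(|Z|>\delta D+s)\le2e^{-\delta s/16}.$$

*Proof.* Under the latter assumptions, for $|\nu|\le1/4$,

$$\ln Ee^{\nu Z}=\sum_k\Big\{-\tfrac12\ln(1-2\nu x_k)-\nu x_k+\frac{2\nu^2y_k^2}{1-2\nu x_k}\Big\}\le16\nu^2D.$$

Apply Markov's inequality with $\nu=\pm\delta/16$. The moment bound follows by rescaling to $\|x\|^2+\|y\|^2=1$. $\square$

Let $Q_t=\bigotimes_k\mathcal N(0,1+t_k)$. This is the law of $Y$ under the prior $\bigotimes_k\mathcal N(0,t_k)$.

**Lemma 3.** *Let $0<\delta<1$, and let $t\ge0$ be nonzero and finitely supported, with $\langle a,t\rangle\le1-\delta$. For every estimator $\tilde\theta$ and every event $B$ determined by $Y$,*

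$$\sup_{\theta\in\Sigma}P_\theta\big\{B,\ \|\tilde\theta-\theta\|^2\ge(1-\delta)F(t)\big\}\ge Q_t(B)-\frac{2\max_ka_kt_k}{\delta^2}-\frac2{\delta^2F(t)}.$$

*Proof.* Under the prior, $\langle a,\theta^2\rangle$ has mean at most $1-\delta$ and variance at most $2\max a_kt_k$. By Chebyshev's inequality, the first error term bounds the prior mass outside $\Sigma$.

The posterior is Gaussian, with independent coordinates of variances $\tau_k=t_k/(1+t_k)\le1$. By Anderson's inequality [1], a Gaussian law gives a ball of fixed radius the most mass when the ball is centred at the mean. Hence the posterior probability of $\|\tilde\theta-\theta\|^2<(1-\delta)F(t)$ is at most

$$P\{\langle\tau,\xi^2\rangle<(1-\delta)F(t)\}\le\frac2{\delta^2F(t)}.\qquad\square$$

#### 4.1.1. Upper bound

Note that $\min(m,\kappa_0)\ge\delta^{-4}$. Since $\mathcal C$ contains Pinsker's pair and $m\le\bar V$, we have $(\rho^*)^2\le\bar V$.

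We first prove (12). If $\kappa>\bar V/\delta$, it follows from Lemma 1. Otherwise use the pair indexed by $j$ and $n=\lceil\kappa\rceil$. Let $\theta\in\Sigma_j$. By Proposition 1 and (7), with probability at least $1-e^{-\kappa}$,

$$U\le(1+\delta)V_j(n)\le(1+\delta)(1+1/\kappa_0)V_j(\kappa)\le(1+3\delta)V_j(\kappa).$$

Since $m\le V_j(\kappa)$, this gives (12).

To prove (11), fix $\theta\in\Sigma$. For each pair put

$$D=\|\lambda\|^2+\mu+\langle w,\theta^2\rangle,\qquad c(\mu)=(1-\mu a)_+,\qquad G(\mu)=\langle c(\mu),\xi^2-1\rangle.$$

Since $\|(1-\lambda)\theta\|^2\le\mu+\langle w,\theta^2\rangle$, we have

$$\|\lambda Y-\theta\|^2\le D+Z,\qquad Z=\langle\lambda^2,\xi^2-1\rangle-2\langle\lambda(1-\lambda)\theta,\xi\rangle,\tag{18}$$

$$U=D+G(\mu)+Z',\qquad Z'=\langle w-c(\mu),\xi^2-1\rangle+2\langle w\theta,\xi\rangle.\tag{19}$$

We have $0\le c(\mu)-w\le\min(1,2\lambda)$. So both $Z$ and $Z'$ satisfy the assumptions of Lemma 2 with this $D$. For Pinsker's pair $U=D$, and we replace $G$ and $Z'$ by zero.

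The terms $Z$ and $Z'$ can be handled by a union bound. By Lemma 1, $|\mathcal C|\le1+N(4m^2/\delta+1)$, so $\ln(4|\mathcal C|)\le C\delta^2m$. Put

$$\Delta_1=\max_{\mathcal C}\big(\max(|Z|,|Z'|)-\delta D\big)_+.$$

Lemma 2 gives $P(\Delta_1>s)\le4|\mathcal C|e^{-\delta s/16}$, and hence $|\Delta_1|_q\le C_q\delta m$.

The term $G(\mu)$ may be too large for a union bound, but it depends on a single parameter. Consider a pair from Proposition 1 with $\kappa\ge\kappa_0$, $V=V_j(\kappa)$ and $s=\delta V$. If $w\ne0$, then $2\sqrt\kappa\,w/\|w\|\in K_j(\kappa)$ by (4). So (9) gives $\|w\|\le V/\sqrt{\kappa_0}$, and also $\|\lambda\|^2\le2V$. Therefore

$$\|c(\mu)\|\le\|w\|+2\|\lambda\|\le3\delta^2V.$$

For $j=0$ and $\kappa=\kappa_0$ we have $\mu\le2m$, so $\|c(2m)\|\le3\delta^2m$. For a pair in $\mathcal C$ other than Pinsker's, either $V\le2m/\delta$ or $\mu\ge\delta V>2m$. In both cases $\|c(\mu)\|\le6\delta m$.

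Let $\mu_*$ be the smallest $\mu$ among these pairs, if there are any. List the support of $c(\mu_*)$ in order of increasing $a_k$. For $\mu\ge\mu_*$, the ratios $c_k(\mu)/c_k(\mu_*)$ lie in $[0,1]$ and are nonincreasing along the list. By Abel summation, $|G(\mu)|$ is at most the largest absolute partial sum of the terms $c_k(\mu_*)(\xi_k^2-1)$. Doob's inequality and Lemma 2 show that $\Delta_2=\max_{\mathcal C}|G|$ satisfies $|\Delta_2|_q\le C_q\delta m$.

Put $\Delta=\Delta_1+\Delta_2$. For the selected pair, (18) and (19) give

$$\|\theta^*-\theta\|^2\le(1+\delta)D+\Delta,\qquad(1-\delta)D\le(\rho^*)^2+\Delta.$$

Thus $\|\theta^*-\theta\|^2\le(1+3\delta)(\rho^*)^2+3\Delta$. Since $(\rho^*)^2\ge m$, (11) follows.

#### 4.1.2. Lower bound

Write $V=V_j(\kappa)$ and $b=b^{(j)}$. Choose finitely supported $g,\eta,\vartheta$ satisfying (5), such that $t=g+\eta^2$ has $\langle a,t\rangle\le1$ and $F(t)\ge V-1$. Put $\chi=\eta-\vartheta$ and $e_k=h(g_k)+\chi_k^2/2$.

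Each of the four sequences

$$a_kt_k,\qquad a_k\vartheta_k^2,\qquad b_k\vartheta_k^2,\qquad e_k/\kappa\tag{20}$$

has sum at most 1. Set $g_k=\eta_k=\vartheta_k=0$ wherever one of them exceeds $\delta^3$. This affects at most $4\delta^{-3}$ indices, each contributing at most 1 to $F$. Then multiply $g$, $\eta^2$ and $\vartheta^2$ by $1-\delta$, and keep the same notation. The sequences (20) now have sums at most $1-\delta$ and terms at most $\delta^3$. Since $V\ge\delta^{-4}$,

$$F(t)\ge(1-\delta)(V-1-4\delta^{-3})\ge(1-6\delta)V.$$

We show that $Q_t(\rho>x)\le C\delta$. Let $\xi',\xi''$ be independent standard Gaussian sequences, and put

$$\theta'=\vartheta\xi',\qquad Y=\eta\xi'+\sqrt{1+g}\,\xi''.$$

Then $Y$ has law $Q_t$. Chebyshev's inequality, applied to the two constraints defining $\Sigma_j$, gives $P(\theta'\notin\Sigma_j)\le4\delta$.

The log-likelihood ratio of the conditional law of $Y$ given $\xi'$, with respect to $P_{\theta'}$, equals

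$$\Lambda=\frac12\sum_k\Big\{\big(\chi_k\xi'_k+\sqrt{1+g_k}\,\xi''_k\big)^2-(\xi''_k)^2-\ln(1+g_k)\Big\}.$$

The $k$th term, including the factor $1/2$, has mean $e_k$ and variance $\frac12(\chi_k^2+g_k)^2+\chi_k^2$. By (4), $g_k^2\le8h(g_k)+16h(g_k)^2$, so this variance is at most $8e_k+16e_k^2$. Therefore

$$E\Lambda\le(1-\delta)\kappa,\qquad\operatorname{Var}\Lambda\le8\kappa+16\delta^3\kappa^2\le24\delta^3\kappa^2.$$

It follows that $P\{\Lambda>(1-\delta/2)\kappa\}\le96\delta$.

For each value of $\xi'$ with $\theta'\in\Sigma_j$, a change of measure gives

$$P\{\rho>x,\ \Lambda\le(1-\delta/2)\kappa\mid\xi'\}\le e^{(1-\delta/2)\kappa}P_{\theta'}(\rho>x)\le e^{-\delta\kappa/2}\le2\delta^3.$$

Since the change of measure is conditional, the probability of $\theta'\notin\Sigma_j$ need not be exponentially small. Adding the three bounds gives $Q_t(\rho>x)\le C\delta$.

Lemma 3 with $B=\{\rho\le x\}$ now yields (13). The bound on the risk follows by restricting the expectation to the event in (13). $\square$

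### 4.2. Proof of Theorem 2

By Theorem 1 and $N\le2^d$, it suffices to show that $d/m\to0$.

Suppose that $M$ indices satisfy $A_k\le T$. Put $g_k=\min\{L^2/(\varepsilon^2TM),M^{-1/2}\}$ on these indices and $g_k=0$ elsewhere. By (4),

$$m\ge V_0(1)\ge\tfrac12\min\{L^2/(\varepsilon^2T),\ \sqrt M\}.$$

For any fixed $M$, the first $M$ indices on the axis with smallest $\beta_l$ allow a bounded $T$. Hence $m\to\infty$, which settles subsequences on which $d$ is bounded.

If $d\to\infty$, use the $\binom d3$ indices with three coordinates equal to 1 and the others 0. Then $T=4$, and

$$\frac dm\le\frac{8d\varepsilon^2}{L^2}+2d\binom d3^{-1/2}\to0.\qquad\square$$

### 4.3. Proof of Theorem 3

Constants may now depend on all the fixed parameters, but not on $\varepsilon$ or $\zeta$. The following lemma is proved in Section A.2.

**Lemma 4.** *Let $0\le u=u_\varepsilon=o(\bar V^{1/2})$, and use the notation (15). Then $\mu\to\infty$, $\sigma\to\infty$, $u=o(\sigma)$, $W_{\mathbf i}(u)=o(\bar V)$, and*

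$$\|\lambda\|^2\sim\omega_{\mathbf i}T^{r_{\mathbf i}},\qquad2\|c\|^2\sim2\sum_{J_*}c_k^2\sim\sigma^2.$$

*The sequence $t=(y^{-1/2}-1)_+1_{I(\mathbf i)}+(2u/\sigma)\,c\,1_{J(\mathbf i)}$ satisfies*

$$\langle a,t\rangle\to1,\qquad\max_ka_kt_k\to0,\qquad\sum_{J(\mathbf i)}t_k^2=2u^2(1+o(1)),\qquad F(t)\sim W_{\mathbf i}(u).$$

#### 4.3.1. Upper bound

Let $\ell_{\mathbf i}(u)=\mu_{\mathbf i}+\omega_{\mathbf i}T_{\mathbf i}^{r_{\mathbf i}}+u\sigma_{\mathbf i}$. The minimizer in (14) is unique and continuous in $u$. So $\ell_{\mathbf i}$ and $W_{\mathbf i}$ have the same value and derivative at $u_{\mathbf i}$, the derivative being one-sided if $u_{\mathbf i}=0$. The function $\frac p2\ln\ell_{\mathbf i}(u)+\ln\Phi(z-u)$ is concave, and it therefore satisfies the first-order condition for a maximum at $u_{\mathbf i}$. Consequently,

$$\ell_{\mathbf i}(u)^{p/2}\Phi(z-u)\le X_{\mathbf i}^p,\qquad\ell_{\mathbf i}(u)\le C(1+u)X_{\mathbf i}^2,\qquad u\ge0.\tag{21}$$

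The second inequality follows from the first at $u=1$. By Lemma 4, $X_{\mathbf i}^2=o(\bar V)$, so $(\rho^\circ)^2\le\bar V$ for small $\varepsilon$. We keep $\zeta$ fixed until the end of the argument.

*The characteristic.* Let $\theta\in\Sigma_{\mathbf j}$. Then $S'_{\mathbf j}$ is centred with variance $o(\sigma_{\mathbf j}^2)$. With probability tending to 1, uniformly in $\theta$, the direction $\hat{\mathbf i}$ therefore exists and $X_{\hat{\mathbf i}}\le X_{\mathbf j}$.

Since $\theta$ vanishes on $J_*$, each $S_{\mathbf i}/\sigma_{\mathbf i}$ has a law free of $\theta$ that converges to $\mathcal N(0,1)$. By independence, the first line of (17) applies with probability $\Phi(z+\zeta)+o(1)$. As $\Phi(z+\zeta)>1-\alpha$, we get $x(\rho^\circ,\mathbf j,\alpha_\varepsilon)\le X_{\mathbf j}$ for small $\varepsilon$.

*The risk.* Take any sequence $\theta=\theta_\varepsilon\in\Sigma$. Pass to a subsequence along which, for each $\mathbf i$, the quantities $P_\theta(\hat{\mathbf i}=\mathbf i)$, $E_\theta S_{\mathbf i}/\sigma_{\mathbf i}$ and $E_\theta S'_{\mathbf i}/\sigma_{\mathbf i}$ converge in $[0,\infty]$. Fix $\mathbf i$, drop it from the notation, and call these limits $\pi$, $s$ and $s'$. Put $H=E_\theta(S+S')/\sigma$.

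The pair $(\lambda,\mu)$ has $w=c1_{J(\mathbf i)}$, so its $D$ is asymptotic to $\ell(H)$, which tends to infinity. By (18) and Lemma 2, applied to this pair and to Pinsker's,

$$\|\lambda Y-\theta\|^2\le(1+o_q(1))\,\ell(H),\qquad\|\bar\lambda Y-\theta\|^2\le(1+o_q(1))\,\bar V.\tag{22}$$

Here $o_q(1)$ tends to zero in every $L_q$. In particular, an event on which $\bar\lambda Y$ is used contributes to the risk at most its probability plus $o(1)$.

We claim that $\{\hat{\mathbf i}=\mathbf i\}$ contributes at most $(1+C\zeta)\pi+o(1)$.

Suppose first that $s+s'=\infty$. The first two lines of (17) require $S+S'\le(\zeta+1/\zeta)\sigma$. By Lemma 2, $|S+S'-H\sigma|_q\le C_q\sigma\sqrt H$, so this event has probability $O(H^{-q/2})$. By (21), (22) and the Cauchy–Schwarz inequality, it contributes $O(H^{p/2-q/4})$. This tends to zero for $q>2p$. The third line contributes at most $\pi+o(1)$.

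Suppose next that $s+s'<\infty$. The parts of $S$ and $S'$ that are linear in $\xi$ have variance at most $4H\sigma=o(\sigma^2)$. Hence $S'/\sigma\to s'$ in probability, and $S/\sigma$ converges in law to $\mathcal N(s,1)$. The normalized losses in all three lines have bounded moments of every order. If $s'>\zeta$, then $\pi=0$ and the claim follows.

If $s'\le\zeta$, the second line contributes $o(1)$, because $\ell(H)=o(\bar V)$. By independence of $S$ and $\hat{\mathbf i}$, the other two lines contribute in the limit at most

$$\pi\Big\{\frac{\ell(s+\zeta)^{p/2}}{X^p}\,\Phi(z+\zeta-s)+\Phi(s-1/\zeta)\Big\}.$$

By (21) at $u=s+\zeta$, the first term in braces is at most

$$1+C(1+s)^{p/2}\{\Phi(z+\zeta-s)-\Phi(z-\zeta-s)\}\le1+C\zeta.$$

If $s\le1/(2\zeta)$, the second term is at most $C\zeta$. If $s>1/(2\zeta)$, the first term is at most $C\zeta$ by (21), and the second is at most 1. This proves the claim.

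Sum over $\mathbf i$ and add the event that no direction qualifies. This gives $\limsup R(\theta^\circ,\rho^\circ)\le1+C\zeta$. A diagonal choice of $\zeta\to0$ proves the upper bound in (a).

*Confidence balls.* For (b), use (17) with $u_{\mathbf i}=u=z+z_\gamma>0$. Replace $X_{\mathbf i}^2$ throughout by $(1+\zeta)\ell_{\mathbf i}(u+2\zeta)$, which is at most $(1+C\zeta)W_{\mathbf i}(u)$, and replace $\bar V$ by $(1+\zeta)\bar V$. The proof for the characteristic is unchanged.

By (22) and the same case analysis, noncoverage has vanishing probability except on the first line, when $s'\le\zeta$ and $u+\zeta<s<\infty$. In that case its limiting probability is at most $\pi\Phi(z+\zeta-s)\le\pi\gamma$. Sum over $\mathbf i$ and let $\zeta\to0$ slowly.

#### 4.3.2. Lower bound

Let $u_\varepsilon\ge0$ be bounded and let $x=x(\rho,\mathbf i,\alpha_\varepsilon)$. We show that for each fixed $\zeta\in(0,1/4)$,

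$$\sup_{\theta\in\Sigma}P_\theta\big\{\rho\le x,\ \|\tilde\theta-\theta\|^2\ge(1-4\zeta)W_{\mathbf i}(u_\varepsilon)\big\}\ge\Phi(z-u_\varepsilon)-o(1).\tag{23}$$

We may assume that $u_\varepsilon\to u$. Let $t$ be the sequence of Lemma 4 multiplied by $1-2\zeta$, and let $t^0=t1_{I(\mathbf i)}$. As in Lemma 3, the Gaussian prior with variances $t^0$ gives $\Sigma_{\mathbf i}$ mass $1-o(1)$. Hence $Q_{t^0}(\rho>x)\le\alpha+o(1)$. Moreover,

$$\ln\frac{dQ_t}{dQ_{t^0}}=\frac12\sum_{J(\mathbf i)}\Big\{\frac{t_kY_k^2}{1+t_k}-\ln(1+t_k)\Big\}.$$

On $J(\mathbf i)$ we have $\max t_k\to0$ and $\sum t_k^2\to2u_1^2$, where $u_1=(1-2\zeta)u$. So the log-likelihood ratio converges in law to $\mathcal N(-u_1^2/2,u_1^2)$ under $Q_{t^0}$, and to $\mathcal N(u_1^2/2,u_1^2)$ under $Q_t$. The Neyman–Pearson lemma gives

$$Q_t(\rho\le x)\ge\Phi(z-u_1)-o(1)\ge\Phi(z-u)-o(1).$$

When $u=0$, this holds because the total variation distance between the two laws tends to zero. Lemma 3 with $\delta=\zeta$ now gives (23).

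For (a), take $u_\varepsilon=u_{\mathbf i}$ and let $\zeta\to0$. For (b), fix $0<u<z+z_\gamma$. Then $\Phi(z-u)>\gamma$, so the coverage requirement and (23) force $x^2\ge(1-4\zeta)W_{\mathbf i}(u)$ for small $\varepsilon$. By concavity, $W_{\mathbf i}(u)\ge uW_{\mathbf i}(z+z_\gamma)/(z+z_\gamma)$. Let $u\uparrow z+z_\gamma$ and $\zeta\to0$. $\square$

## Appendix

### A.1. Proof of Proposition 1

Let $B=\{k:a_k<1/s\}$, and let $K^B$ consist of the elements of $K_j(\kappa)$ supported in $B$. This set is finite-dimensional, compact and convex. Let $t^*$ maximize $F$ over $K^B\cap\{\langle a,t\rangle\le1\}$.

The point $t=0$ satisfies the linear constraint strictly. So there is a Lagrange multiplier $\mu^*\ge0$ such that $t^*$ maximizes $F(t)+\mu^*(1-\langle a,t\rangle)$ over $K^B$, with maximum $F(t^*)$.

Put $\lambda=t^*/(1+t^*)$. The gradient of $F$ at $t^*$ is $(1-\lambda)^2$, and $F(t^*)=\|\lambda\|^2+\langle(1-\lambda)^2,t^*\rangle$. The first-order condition therefore reads

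$$\|\lambda\|^2+\mu^*+\langle(1-\lambda)^2-\mu^*a,\ t\rangle\le F(t^*)\le V_j(\kappa),\qquad t\in K^B.$$

Set $\mu=\mu^*+s$. Then $w$ vanishes outside $B$. For $t\in K_j(\kappa)$, apply the last display to $t1_{\{w>0\}}\in K^B$. This proves (9).

For the deviation bound we may assume $w\ne0$. Let $\theta\in\Sigma_j$ and $S=\langle w,Y^2-1\rangle$. For $0<\nu<1/(2\max w_k)$, let $Q$ have density proportional to $e^{\nu S}$ with respect to $P_\theta$. Then

$$Q=\bigotimes_k\mathcal N(\eta_k,1+g_k),\qquad1+g=(1-2\nu w)^{-1},\qquad\eta=(1+g)\theta.$$

The divergence of $Q$ from $P_\theta$ runs continuously from 0 to $\infty$ as $\nu$ ranges over this interval. Choose $\nu$ so that it equals $\kappa$. Then $g+\eta^2\in K_j(\kappa)$ and $E_QS=\langle w,g+\eta^2\rangle$. Moreover,

$$P_\theta(S>E_QS)\le E_\theta e^{\nu(S-E_QS)}=e^{-\kappa}.$$

Together with (9), this proves the claim. $\square$

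### A.2. Proof of Lemma 4

By Dirichlet's integral, $v$ is the volume of $\{x\in\mathbf R_+^d:\sum x_l^{2\beta_l}\le1\}$. Comparing lattice counts with volumes gives $\#\{k:A_k\le T\}\sim vT^r$ as $T\to\infty$. Hence, for $\varphi$ continuous on $[0,\infty)$ and zero on $[1,\infty)$,

$$\sum_k\varphi(A_k/T)=vT^r\Big\{\int_0^1\varphi(y)\,ry^{r-1}dy+o(1)\Big\}.\tag{24}$$

The same holds for sums over $I(\mathbf i)$, with $v_{\mathbf i}$ and $r_{\mathbf i}<r$. The complement of $J_*$ is a finite union of sets $I(\mathbf i)$. So (24) holds unchanged for sums over $J_*$ or $J(\mathbf i)$.

Write $\bar\mu=L^2/(\varepsilon^2\bar T)$. The equation $\langle a,\bar t\rangle=1$ forces $\bar T\to\infty$, and (24) gives

$$\varepsilon^2v\bar T^{1+r}f_2(0)\to L^2,\qquad\bar V\sim v\bar T^rf_1(0).\tag{25}$$

Evaluate the expression in (14) at $M\bar T$, for fixed $M$. This gives $W_{\mathbf i}(u)\le C\bar V/M+o(\bar V)$, so $W_{\mathbf i}(u)=o(\bar V)$. Since $\mu\le W_{\mathbf i}(u)$, it follows that $T/\bar T\to\infty$. Hence $\sigma\to\infty$ and $u=o(\sigma)$.

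Write $B=\omega_{\mathbf i}T^{r_{\mathbf i}}$. The first-order condition in (14) is

$$\mu=r_{\mathbf i}B+\tfrac r2u\sigma.$$

In particular $\mu\asymp W_{\mathbf i}(u)\ge W_{\mathbf i}(0)\to\infty$. By (24),

$$\|\lambda\|^2\sim B,\qquad\sum_{I(\mathbf i)}(\sqrt{y_k}-y_k)_+\sim r_{\mathbf i}B,\qquad\sum c_k^2\sim\frac{\sigma^2}2,\qquad\sum y_kc_k\sim\frac{r\sigma^2}4.$$

The last two sums may be taken over $\mathbf N^d$, $J(\mathbf i)$ or $J_*$. These relations give the assertion on $\sum_{J(\mathbf i)}t_k^2$, and

$$\mu\langle a,t\rangle=\langle y,t\rangle\sim r_{\mathbf i}B+\tfrac r2u\sigma=\mu.$$

Also $a_kt_k=y_kt_k/\mu\le1/\mu$ for small $\varepsilon$. Finally, use $1-\sqrt y=(1-\sqrt y)^2+\sqrt y-y$ and $c=c^2+yc$, together with $\max_{J(\mathbf i)}t_k\to0$. This gives

$$F(t)\sim(1+r_{\mathbf i})B+(1+\tfrac r2)u\sigma=W_{\mathbf i}(u).\qquad\square$$

### A.3. Proof of Proposition 2

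A sequence that meets the constraints in (3) up to factors $1+o(1)$ becomes feasible after multiplication by $1-o(1)$. This changes $F$ only by a factor $1-o(1)$.

(a) Take $u=\sqrt{2\kappa}$. The sequence of Lemma 4, together with (4), gives the lower bound.

For the upper bound, let $t$ be feasible and $\tau=t/(1+t)$. Then $\tau-yt\le c\tau$, and (4) gives $\sum_{J(\mathbf i)}\tau_k^2\le4\kappa$. Using (8) on $I(\mathbf i)$ and the Cauchy–Schwarz inequality on $J(\mathbf i)$, we get

$$F(t)\le\mu+\sum_k(\tau_k-y_kt_k)\le\mu+\|\lambda\|^2+2\sqrt\kappa\,\|c\|\sim W_{\mathbf i}(u).$$

(b) Direct integration gives $f_1(0)=1/(1+2r)$. It also gives $f_3(0)=1/\{4r(2r-1)\}$ if $r>1/2$, and $f_3(0)=\infty$ otherwise. By monotone convergence, $n(\nu)f_3(\nu)\to s_*$ as $\nu\downarrow0$. As $\nu\to\infty$, we have $t_\nu(y)\asymp(1-y)/\nu$ on $(0,1)$, so $n(\nu)f_3(\nu)\to0$. By continuity, this function takes every value in $(0,s_*)$.

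Fix any $\nu>0$ and suppose that $\kappa/\bar V\to n(\nu)f_3(\nu)$. Define $T_\nu$ by $\varepsilon^2vT_\nu^{1+r}f_2(\nu)=L^2$. Put $y=A/T_\nu$ and $M=vT_\nu^r$. By (25), $M\sim n(\nu)\bar V$, so $\kappa\sim Mf_3(\nu)$. By (24), the sequence $t_\nu(y_k)$ is feasible up to factors $1+o(1)$, and its value is asymptotic to $Mf_1(\nu)$.

For the converse, differentiation shows that $t_\nu(y)$ maximizes the concave function $t/(1+t)-yt-2\nu h(t)$ over $t\ge0$. Every feasible sequence has $\langle y,t\rangle\le Mf_2(\nu)$. Maximize termwise on $J(\mathbf i)$, and use (8) on $I(\mathbf i)$, whose contribution is $o(M)$. By (24), with all $f_i$ evaluated at $\nu$,

$$F(t)\le Mf_2+2\nu\kappa+M(f_1-f_2-2\nu f_3)+o(M)=Mf_1+o(M).$$

Hence $V_{\mathbf i}(\kappa)/\bar V\to n(\nu)f_1(\nu)$.

It remains to show that this limit is below 1. The functions $t_\nu(x/T_\nu)$ and $t_0(x/T_0)$ give the same value to $\int_0^\infty xt(x)\,d(x^r)$. By (8), the second is the unique maximizer of $\int_0^\infty t/(1+t)\,d(x^r)$ under this constraint. The two functions differ, because only the first is bounded. Therefore $T_\nu^rf_1(\nu)<T_0^rf_1(0)$, which is the inequality $n(\nu)f_1(\nu)<1$.

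(c) By (7) and the limit just computed, for every $\nu>0$,

$$\liminf_{\varepsilon\to0}\frac{V_{\mathbf i}(\kappa)}{\bar V}\ge n(\nu)f_1(\nu)\,\min\Big\{1,\frac s{n(\nu)f_3(\nu)}\Big\}.$$

If $s\ge s_*$, the right side tends to 1 as $\nu\downarrow0$. $\square$
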